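# How many states of nature does the CVaR sensitivity need? Sharp scenario bounds in risk optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** VaR can be approximated by the quotient of increments of two CVaRs whose levels differ by $1/n$. We ask how well a model with $N$ states of nature can reproduce this quotient for all portfolios of $d\ge2$ risks at once. The states are taken from the original model, whose mean and first absolute moment are preserved. For fixed $d$, a fixed confidence level and first absolute moment at most one, the error is $O(nN^{-\alpha})$, where $\alpha=\frac12+\frac{3}{2(d-1)}$. This is the exact worst-case order when $n\le N^{2/(d-1)}$. For a single CVaR the exact order is $N^{-\alpha}$. Optimal zonoid approximation only gives the exponent $\frac12+\frac3{2d}$, so one full dimension is gained.

**Key words** CVaR Sensitivity, VaR Optimization, Scenario Reduction, Zonoids, Discrepancy.

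**A.M.S. Classification** 90C15, 90C59, 91G70, 52A27, 11K38.

**J.E.L. Classification** C02, C61, G11, G22.

## 1 Introduction

On a finite probability space, VaR is a difference of two polyhedral convex functions, and Wozabal (2012) used this fact to minimize it. Balbás *et al.* (2017) passed to general probability spaces by treating VaR as a derivative of CVaR. Their approximating problems minimize
$$(n\mu+1)\,CVaR_{1-\mu-1/n}-n\mu\,CVaR_{1-\mu}.\tag{1}$$
It is natural to ask what it costs to go back. If the decision is a portfolio of $d$ integrable risks, how large must a finite probability space be in order to reproduce (1) for every portfolio?

Scenario reduction has a large literature. One line of work approximates the law in a probability metric (Rujeerapaiboon *et al.*, 2022), and another selects the scenarios that matter for the tail (Fairbrother *et al.*, 2022). For fixed $d$, the best uniform worst-case bounds for CVaR that we know of come from convex geometry, in two ways.

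Firstly, portfolio CVaR is the support function of a convex set, the zonoid trimmed region of Koshevoy and Mosler (1997). Approximating this set by polytopes (Dudley, 1974, Bronshtein and Ivanov, 1975) gives an error $O(N^{-2/(d-1)})$ with $N$ states.

Secondly, CVaR is obtained by minimizing the Rockafellar–Uryasev function over a threshold $t$. Up to a linear term, this function is the support function of a zonoid in $\mathbb R^{d+1}$. The optimal zonoid theorem (Matoušek, 1996, completed by Siegel, 2023) then gives $O(N^{-1/2-3/(2d)})$. That exponent is the right one if every threshold has to be reproduced (Bourgain *et al.*, 1989, Li *et al.*, 2023).

We show that the threshold costs no dimension. The exact worst-case rate for CVaR is $N^{-\alpha}$, where
$$\alpha=\frac12+\frac3{2(d-1)}.$$
This improves both bounds for every $d\ge3$. For three risks, for instance, both give $N^{-1}$, whereas the true rate is $N^{-5/4}$. Only a first moment is assumed, and there is no logarithmic loss. For (1) the resulting bound is $nN^{-\alpha}$. One might expect the errors of two close CVaRs to cancel, but we prove that in the worst case they do not, at least for $n\le N^{2/(d-1)}$.

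Removing states by repeated partial colorings is the scheme of Matoušek (1996) and Siegel (2023), and our parametrization of portfolios goes back to the polytope constructions cited above. The new difficulty is that the optimal threshold is VaR itself, which may oscillate wildly between nearby portfolios. The main estimate shows that where it oscillates strongly, few states can enter or leave the tail.

Section 2 fixes notations. Section 3 proves the main estimate, and Section 4 derives the upper bound. Section 5 gives the lower bounds. Section 6 presents two applications, and Section 7 concludes.

## 2 Preliminaries and notations

Fix $d\ge2$ and put $m=d-1$, so that $\alpha=(m+3)/(2m)$. Let $\mathcal P$ be the set of laws of random vectors $X\in\mathbb R^d$ with $\mathbb E|X|\le1$, where $|\cdot|$ is the Euclidean norm. Any integrable law falls in $\mathcal P$ after scaling. Portfolio $w\in\mathbb R^d$ has loss $w\cdot X$ and pay-off $-w\cdot X$, and
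$$VaR_{1-s}(-w\cdot X)=\sup\{t;\ \mathbb P(w\cdot X\ge t)>s\}.$$
For $P\in\mathcal P$ and $\mu\in(0,1)$ write
$$\Phi_\mu(P,w):=\mu\,CVaR_{1-\mu}(-w\cdot X)=\int_0^\mu VaR_{1-s}(-w\cdot X)\,ds .$$
It is well known (Rockafellar and Uryasev, 2002, Rockafellar *et al.*, 2006) that
$$\Phi_\mu(P,w)=\max\{\mathbb E(z\,w\cdot X);\ 0\le z\le1,\ \mathbb Ez=\mu\}=\min_{t\in\mathbb R}Z(w,t),\tag{2}$$
where $Z(w,t):=\mu t+\mathbb E(w\cdot X-t)^+$. Thus $\Phi_\mu(P,\cdot)$ is the support function of
$$\mathcal K:=\{\mathbb E(zX);\ 0\le z\le1,\ \mathbb Ez=\mu\},$$
a compact convex subset of the unit ball. Objective (1) becomes
$$V_n(P,w):=n\left(\Phi_{\mu+1/n}(P,w)-\Phi_\mu(P,w)\right).$$
Both $\Phi_\mu$ and $V_n$ are positively homogeneous in $w$.

An *$N$-reduction* of $P$ is a law with at most $N$ atoms, all in the support of $P$, that has the same $\mathbb EX$ and $\mathbb E|X|$ as $P$.

All levels will lie in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/2]$. When dealing with $V_n$ we always assume $n\ge2/(1-\mu)$ and take $\eta=\min\{\mu,(1-\mu)/2\}$. The letters $c,C$ denote positive constants that depend only on $d$ and $\eta$ and may change from line to line.

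We will use the following known facts.

**(F1)** (Carathéodory's theorem for integrals, Richter, 1957.) Given a probability on a Borel set $S$ and $q$ integrable functions, some probability with at most $q+1$ atoms in $S$ gives them the same integrals. In particular, $(d+2)$-reductions exist.

**(F2)** (Dudley, 1974, Bronshtein and Ivanov, 1975.) Let $J\ge2d$. A non-void compact convex subset of the unit ball of $\mathbb R^d$ contains a polytope with at most $J$ vertices and lies in an intersection of at most $J$ half-spaces, both within Hausdorff distance $CJ^{-2/m}$ of it.

**(F3)** (Lovett and Meka, 2015, main partial coloring lemma, with the tolerance sent to zero.) If $v_j\in\mathbb R^q$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le q/16$, there is $\chi\in[-1,1]^q$ with $|\chi\cdot v_j|\le c_j|v_j|$ for all $j$ and with at least $q/2$ coordinates equal to $\pm1$.

**(F4)** (Bourgain *et al.*, 1989.) A Minkowski sum of $N$ centered segments is at Hausdorff distance at least $cN^{-\alpha}$ from the unit ball of $\mathbb R^d$.

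**(F5)** (Batson *et al.*, 2012.) If $S=\sum_i a_ia_i^\top$ is a finite sum with $a_i\in\mathbb R^q$, there are $s_i\ge0$, at most $4q$ of them non-zero, such that $S\preceq\sum_is_ia_ia_i^\top\preceq9S$.

**(F6)** (See Matoušek, 2002, Chapters 6 and 10.) Adopt the convention $\operatorname{sign}0=-1$. A subspace of $\mathbb R^T$ of dimension at most $N\le T$ realizes at most $(eT/N)^N$ sign vectors. A family of $q$ polynomials of degree at most two in $v$ variables realizes at most $(Cq)^v$ sign vectors.

## 3 The geometry of nearly optimal thresholds

In this section the level $\mu$ is fixed and $P\in\mathcal P$ has $M$ atoms $\xi_i$ with probabilities $\pi_i>0$. Put
$$p_i=M\pi_i,\qquad x_i=M\pi_i\xi_i,\qquad \langle f\rangle=\frac1M\sum_if_i,\qquad\|f\|^2=\langle f^2\rangle .$$
Operations on vectors indexed by $i$ are coordinatewise. Since $\langle p\rangle=1$ and $\langle|x|\rangle\le1$, the set
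$$I:=\{i;\ p_i\le4,\ |x_i|\le4\}$$
has at least $M/2$ elements. Vectors defined on a subset of indices are extended by zero.

For every unit vector $w$ fix a maximizer $z(w)\in[0,1]^M$ in (2), and put $g(w)=\langle z(w)x\rangle$. Then $\langle z(w)p\rangle=\mu$ and $\Phi(w):=\Phi_\mu(P,w)=w\cdot g(w)$. Define
$$\psi(w):=w+g(w).$$
For a tolerance $\beta\in(0,1]$, the set of nearly optimal pairs is
$$\Gamma:=\{(w,t);\ |w|=1,\ Z(w,t)\le\Phi(w)+\beta\}.$$
We have $|t|\le3/\eta$ on $\Gamma$, because $\Phi\le1$ and $Z\ge\max\{\mu t,-(1-\mu)t-1\}$.

For $\gamma=(w,t)$ put $e_i(\gamma)=x_i\cdot w-tp_i$ and $h_i(\gamma)=\mathbf 1_{\{e_i(\gamma)>0\}}$, so that $Z(\gamma)=\mu t+\langle e(\gamma)^+\rangle$. The error made by using the tail of another portfolio $w'$ is
$$D(\gamma,w'):=e(\gamma)^+-z(w')e(\gamma)=|h(\gamma)-z(w')|\,|e(\gamma)|.$$

**Lemma 1** *a) For $\gamma=(w,t)\in\Gamma$ and $|w'|=1$,*
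$$|w-w'|\le|\psi(w)-\psi(w')|,\qquad\langle D(\gamma,w')\rangle\le\beta+|\psi(w)-\psi(w')|^2 .$$

*b) The image of $\psi$ meets at most $Cr^{-m}$ dyadic cubes of side $r\le1$.*

**Proof.** *a)* Write $g=g(w)$ and $g'=g(w')$. Optimality gives $w\cdot(g-g')\ge0$ and $w'\cdot(g'-g)\ge0$, so $0\le w\cdot(g-g')\le(w-w')\cdot(g-g')$. Expanding $|\psi(w)-\psi(w')|^2$ shows that it dominates both $|w-w'|^2$ and $w\cdot(g-g')$. Finally,
$$\langle D(\gamma,w')\rangle=Z(\gamma)-w\cdot g'\le\beta+w\cdot(g-g').$$

*b)* The point $\psi(w)$ maximizes $u\mapsto w\cdot u$ on the sum of $\mathcal K$ and the unit ball, so it lies on the boundary of this body. That boundary is the image of the sphere of radius $2$ under the nearest point map, which is $1$-Lipschitz. □

Fix a finite set $\Gamma_0\subset\Gamma$. A *scale* is a number $r=2^{-j}\le1$ with $r^2\ge\beta$. A *column* $Q$ of scale $r$ is a non-void set consisting of all the $(w,t)\in\Gamma_0$ for which $\psi(w)$ lies in a given half-open dyadic cube of side $r$. There are at most $Cr^{-m}$ columns. For $\gamma=(w,t)$ and $\gamma'=(w',t')$ in $Q$, Lemma 1 gives
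$$\langle D(\gamma,w')\rangle\le Cr^2,\qquad|e_i(\gamma)-e_i(\gamma')-p_i(t'-t)|\le4\sqrt d\,r\quad(i\in I).\tag{3}$$

Let $\omega\le6/\eta$ be the length of the smallest interval containing the thresholds of $Q$. It may be much larger than $r$. Split $I$ into the groups
$$G_0=\{i\in I;\ p_i\omega\le r\},\qquad G_k=\{i\in I;\ 2^{k-1}r<p_i\omega\le2^kr\}\quad(k\ge1),$$
which depend on $Q$. We ignore void groups, so $2^k\le C/r$.

For each $k$, cut the interval of thresholds into $2^k$ equal parts. This partitions $Q$ into at most $2^k$ non-void sets, the *boxes of type $k$*. By (3), if $i\in G_k$ then $e_i$ varies by at most $C_0r$ on such a box, where $C_0=4\sqrt d+1$. For a box $B\subset Q$ of type $k$ define
$$\sigma_B^2:=\max_{\gamma\in B,\ (w',t')\in Q}\left\langle D(\gamma,w')^2\,\mathbf 1_{G_k}\mathbf 1_{\{|e(\gamma)|\le2C_0r\}}\right\rangle .$$

The next lemma is the main estimate. Although the number of boxes grows with $k$, the bound on their total variance decreases.

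**Lemma 2** *For every column of scale $r$ and every $k$, the sum over its boxes of type $k$ satisfies*
$$\sum_B\sigma_B^2\le C\left(2^{-k}r^3+r\beta\right).$$

**Proof.** Since $0\le D\le|e|$, (3) gives $\sigma_B^2\le Cr^3$. This settles the case $2^k\le16\sqrt d$, so assume $2^k>16\sqrt d$.

Let $\gamma_-=(w_-,t_-)$ and $\gamma_+=(w_+,t_+)$ be points of $Q$ with the lowest and the highest threshold. By (3), $e_i(\gamma_-)-e_i(\gamma_+)\ge2^{k-2}r$ for $i\in G_k$. Hence $|e_i|\ge2^{k-3}r$ at one of these two points. Let $\hat h_i$ be the value of $h_i$ there. For every $(w,t)\in Q$,
$$2^{k-3}r\,|\hat h_i-z_i(w)|\le D_i(\gamma_-,w)+D_i(\gamma_+,w).$$
Summing over $G_k$, and using (3) and the triangle inequality, we get
$$\left\langle|z(w)-z(w')|\,\mathbf 1_{G_k}\right\rangle\le C2^{-k}r\tag{4}$$
for any two portfolios of $Q$. For $\gamma=(w,t)$ we also have $\langle D(\gamma,w)\rangle\le\beta$ and
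$$D(\gamma,w')\le D(\gamma,w)+|z(w)-z(w')|\,|e(\gamma)|.$$
Consequently every single box satisfies
$$\sigma_B^2\le C\left(r\beta+2^{-k}r^3\right).\tag{5}$$

To sum over boxes, let $A_B$ be the set of $i\in G_k$ with $|e_i(\gamma)|\le2C_0r$ for some $\gamma\in B$. Clearly $\sigma_B^2\le Cr^2\langle\mathbf 1_{A_B}\rangle$. Number the $2^k$ intervals upwards. If the thresholds of $\gamma,\gamma'\in Q$ lie in intervals $j<j'$, then (3) gives
$$e_i(\gamma)-e_i(\gamma')\ge(j'-j-1)\,r/2-4\sqrt d\,r\qquad(i\in G_k).$$
This has two consequences. Firstly, each $i$ belongs to at most $C$ sets $A_B$. Secondly, except for at most $C$ boxes near the two ends, every $i\in A_B$ satisfies $e_i(\gamma_-)\ge r$ and $e_i(\gamma_+)\le-r$. For such an index,
$$\begin{aligned}1&\le(1-z_i(w_-))+|z_i(w_-)-z_i(w_+)|+z_i(w_+)\\&\le\frac{D_i(\gamma_-,w_-)}r+|z_i(w_-)-z_i(w_+)|+\frac{D_i(\gamma_+,w_+)}r .\end{aligned}$$
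By (4) there are at most $CM(\beta/r+2^{-k}r)$ such indices. The non-exceptional boxes therefore contribute at most $C(r\beta+2^{-k}r^3)$, and (5) covers the exceptional ones. □

We now approximate $e(\gamma)^+$ at each scale. Choose a point $\gamma_B=(w_B,t_B)$ in every box $B$. If $B$ has scale $r$ and type $k$, define for $i\in G_k$
$$z_{B,i}=\begin{cases}z_i(w_B),&|e_i(\gamma_B)|\le C_0r,\\ h_i(\gamma_B),&\text{otherwise.}\end{cases}$$
For $\gamma\in\Gamma_0$, let $z^r(\gamma)\in[0,1]^I$ agree on each $G_k$ with $z_B$, where $B$ is the box of scale $r$ and type $k$ containing $\gamma$. The residual on $I$ is
$$R^r(\gamma):=e(\gamma)^+-z^r(\gamma)e(\gamma).$$

**Lemma 3** *Let $B$ be a box of scale $r$ and type $k$.*

*a) $\|R^r(\gamma)\mathbf 1_{G_k}\|\le\sigma_B$ for every $\gamma\in B$.*

*b) If $r/2$ is also a scale, the vectors $(R^r(\gamma)-R^{r/2}(\gamma))\mathbf 1_{G_k}$, $\gamma\in B$, have norm at most $3\sigma_B$ and span a space $W_B$ of dimension at most $C$.*

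**Proof.** *a)* If $|e_i(\gamma_B)|>C_0r$, then $e_i$ keeps its sign on $B$ and $R^r_i(\gamma)=0$. Otherwise $|e_i(\gamma)|\le2C_0r$ and $R_i^r(\gamma)=D_i(\gamma,w_B)$.

*b)* The column $Q$ of $B$ splits into at most $2^d$ columns $Q'$ of scale $r/2$, with lengths $\omega'\le\omega$. The group $G_k$ meets at most two groups of each $Q'$. For $k\ge1$ this is because $p_i$ varies by a factor less than two on $G_k$. For $k=0$ it is because $p_i\omega'\le2(r/2)$. The points chosen in the boxes of $Q'$ belong to $Q$, so the argument of *a)* gives $\|R^{r/2}(\gamma)\mathbf 1_{G_k}\|^2\le2\sigma_B^2$. The norm bound follows.

Suppose that some $i\in G_k$ lies in group $k'$ of $Q'$. If $k'=0$, there is only one box of that type. If $k'\ge1$, the intervals of type $k'$ have length $2^{-k'}\omega'>r/(4p_i)$, whereas the interval of $B$ has length $2^{-k}\omega\le r/p_i$. Hence $B$ meets at most six boxes of type $k'$ in $Q'$.

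It follows that $(z^{r/2}(\gamma)-z^r(\gamma))\mathbf 1_{G_k}$ takes at most $C$ values as $\gamma$ runs over $B$. The vectors in the statement are these values multiplied by $e(\gamma)$, and $e(\gamma)$ lies in the span of $p$ and the $d$ coordinates of $x$. □

## 4 Reducing the number of states

We first remove a fixed proportion of the states.

**Lemma 4** *Let $d\ge3$ and $\mu_1,\mu_2\in[\eta,1-\eta]$. There is $M_0=M_0(d,\eta)$ such that every $P\in\mathcal P$ with a finite number $M\ge M_0$ of atoms has a $\lfloor7M/8\rfloor$-reduction $P'$ satisfying*
$$|\Phi_{\mu_j}(P,w)-\Phi_{\mu_j}(P',w)|\le CM^{-\alpha}\qquad(|w|=1,\ j=1,2).$$

**Proof.** Let $\rho>0$ be small, to be chosen later, and take $\beta=\rho^{2.4}$. Choose scales $r_0$ and $r_1$ with
$$\rho^{0.65}\le r_0<2\rho^{0.65},\qquad\rho^{1.1}\le r_1<2\rho^{1.1}.$$
For each of the two levels apply Section 3 to a $\rho^{(m+3)/2}$-net $\Gamma_0$ of $\Gamma$ whose size is polynomial in $1/\rho$. For $\gamma\in\Gamma_0$ we have, on $I$,
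$$e(\gamma)^+=z^{r_0}(\gamma)e(\gamma)+\sum_{r_1<r\le r_0}\sum_k\left(R^r(\gamma)-R^{r/2}(\gamma)\right)\mathbf 1_{G_k}+R^{r_1}(\gamma),\tag{6}$$
where the groups are those of the column of scale $r$ containing $\gamma$. Put
$$b(r,k):=\rho^{3/2}\left(2^{-k}\min\{r/\rho,\ \rho/r\}\right)^{0.01},$$
so that $\sum_{r,k}b(r,k)\le C\rho^{3/2}$.

We apply (F3) in $\mathbb R^I$ to the following vectors, taken for both levels.

1. With $c_j=0$: the vectors $p$ and $|x|$, the coordinates of $x$, and, for each box $B$ of scale $r_0$, the vector $z_Bp$ and the coordinates of $z_Bx$.
2. With $c_j=b(r,k)/\sigma_B$: an orthonormal basis of $W_B$, for each box of scale $r\in(r_1,r_0]$ and type $k$ such that $\sigma_B>0$.
3. With $c_j=\rho^{-0.15}$: the vectors $R^{r_1}(\gamma)$, $\gamma\in\Gamma_0$.

We claim that
$$\sum_j\exp(-c_j^2/16)\le C_1\rho^{-m}\tag{7}$$
for some $C_1=C_1(d,\eta)\ge1$.

The first family has at most $Cr_0^{-m-1}\le C\rho^{-m}$ members, since $0.65(m+1)\le m$ for $m\ge2$. The third family contributes at most $C$, since its size is polynomial in $1/\rho$.

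In the second family, consider first the pairs $(r,k)$ with $\beta\ge2^{-k}r^2$. Lemma 2 gives $\sigma_B^2\le Cr_0\beta\le C\rho^{3.05}$. Besides, $2^{-k}\ge c\rho^{1.1}$ and $\min\{r/\rho,\rho/r\}\ge c\rho^{0.35}$, so $b(r,k)^2\ge c\rho^{3.029}$. Thus $c_j^2\ge c\rho^{-0.021}$. There are polynomially many boxes, so these pairs contribute at most $C$.

For the remaining pairs put $u_B=\sigma_B^2/b(r,k)^2$. By Lemma 2, the boxes of type $k$ in one column satisfy
$$\sum_Bu_B\le C\,2^{-0.98k}(r/\rho)^3\max\{r/\rho,\rho/r\}^{0.02}.$$
For every $\theta>0$ we have $\exp(-1/(16u))\le C_\theta u^\theta$ on $(0,\infty)$. If $r\ge\rho$, take $\theta=0.6$. Hölder's inequality gives
$$\sum_Bu_B^{0.6}\le2^{0.4k}\Big(\sum_Bu_B\Big)^{0.6}\le C\,2^{-0.188k}(r/\rho)^{1.812}.$$
If $r<\rho$, take $\theta=m$, which gives $\sum_Bu_B^m\le C2^{-k}(r/\rho)^{2m}$. Summing over $k$, over the at most $Cr^{-m}$ columns and over dyadic $r$, we obtain at most
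$$C\rho^{-m}\Big(\sum_{r\ge\rho}(\rho/r)^{m-1.812}+\sum_{r<\rho}(r/\rho)^m\Big)\le C\rho^{-m},$$
again because $m\ge2$. This proves (7).

Now choose $\rho$ so that $C_1\rho^{-m}=M/32$. It is as small as required if $M_0$ is large. Since $|I|\ge M/2$, (F3) provides $\chi\in[-1,1]^I$ such that
$$|\langle\chi v_j\rangle|\le c_jM^{-1/2}\|v_j\|$$
for all the listed vectors $v_j$. Replacing $\chi$ by $-\chi$ if necessary, at least $M/8$ of its coordinates equal $-1$. By the constraints of the first family, the weights $\pi_i'=(1+\chi_i)\pi_i$ define a $\lfloor7M/8\rfloor$-reduction $P'$.

Fix one of the levels, and let $Z'$ be the function $Z$ of $P'$. Then $Z'(\gamma)-Z(\gamma)=\langle\chi e(\gamma)^+\rangle$. For $\gamma\in\Gamma_0$ we estimate this quantity with (6). The first term contributes zero. By Lemma 3*b*, the term $(r,k)$ contributes at most $CM^{-1/2}b(r,k)$. By Lemmas 2 and 3*a*,
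$$\|R^{r_1}(\gamma)\|^2\le C\left(r_1^3+r_1\beta\log(1/\rho)\right)\le C\rho^{3.3},$$
so the last term contributes at most $CM^{-1/2}\rho^{3/2}$. Since $M\ge\rho^{-m}$, and $Z$ and $Z'$ are Lipschitz with an absolute constant, we conclude that
$$|Z'-Z|\le\delta:=C\rho^{(m+3)/2}\quad\text{on the whole of }\Gamma .$$

Because $(m+3)/2>2.4$, we have $2\delta<\beta$ for large $M_0$. Fix a unit vector $w$. The thresholds with $(w,t)\in\Gamma$ form a compact interval, and $Z=\Phi(w)+\beta$ at its ends. Hence $Z'>\Phi(w)+\delta$ at both ends, whereas $Z'\le\Phi(w)+\delta$ at a minimizer of $Z(w,\cdot)$. By convexity, $Z'(w,\cdot)$ attains its minimum in this interval. The two minima therefore differ by at most $\delta\le CM^{-\alpha}$. □

**Theorem 5** *Let $d\ge2$, $P\in\mathcal P$ and $N\ge d+2$.*

*a) For any $\mu_1,\mu_2\in[\eta,1-\eta]$ there is an $N$-reduction $P'$ of $P$ such that*
$$|\Phi_{\mu_j}(P,w)-\Phi_{\mu_j}(P',w)|\le CN^{-\alpha}|w|\qquad(w\in\mathbb R^d,\ j=1,2).$$

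*b) For $\mu\in(0,1)$ and $n\ge2/(1-\mu)$ there is an $N$-reduction $P'$ of $P$ such that*
$$|V_n(P,w)-V_n(P',w)|\le CnN^{-\alpha}|w|\qquad(w\in\mathbb R^d),$$
*where $C$ depends only on $d$ and $\mu$.*

**Proof.** *a)* Take $|w|=1$. Any $(d+2)$-reduction has error at most $2$, so we may assume that $N$ exceeds a constant.

We may also assume that $P$ has finite support. Indeed, given $\delta>0$, partition the support into finitely many Borel sets of diameter at most $\delta$ and one further set on which the integral of $|X|$ is at most $\delta$. Apply (F1) in each set, preserving its probability and the integrals of $X$ and $|X|$. Since $\xi\mapsto(w\cdot\xi-t)^+$ is $1$-Lipschitz, $Z$ changes by at most $3\delta$. Take $\delta=N^{-\alpha}$.

If $d\ge3$, apply Lemma 4 repeatedly while more than $N$ atoms remain. The total error is at most
$$C\sum_{l\ge0}\left((8/7)^lN\right)^{-\alpha}\le CN^{-\alpha}.$$

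If $d=2$, then $\alpha=2$ and the polytope argument suffices. For each level $\mu$ apply (F2) to $\mathcal K$ with $J=\lfloor(N-4)/8\rfloor$. Write the inner vertices as $\mathbb E(z_lX)$, where $0\le z_l\le1$ and $\mathbb Ez_l=\mu$. Let $w_l$ be the outer normals, and let $t_l$ minimize $Z(w_l,\cdot)$. By (F1), some reduction with at most $8J+4$ atoms preserves the integrals of $z_l$, $z_lX$ and $(w_l\cdot X-t_l)^+$ for both levels. By (2), its set $\mathcal K'$ contains the inner polygon and lies in the outer one. The error is thus at most $CJ^{-2}$.

*b)* Apply *a)* to $\mu$ and $\mu+1/n$. □

**Remark 1** Suppose that $P$ is symmetric, gives probability $\eta/2$ to the sphere of radius $2/\eta$, and gives the rest to the origin. Every reduction preserves $\mathbb E|X|$, so it gives the same probability to the sphere. Hence $t=0$ is optimal in (2) for $P$ and for all its reductions, and for these laws $\Phi_\mu=\frac12\mathbb E|w\cdot X|$. Up to scaling, every centered zonoid of $\mathbb R^d$ has a support function of this form. Theorem 5*a* thus contains the Matoušek–Siegel theorem in $\mathbb R^d$ as the case in which the optimal threshold does not move.

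## 5 Optimality of the rate

For a single CVaR the lower bound is immediate.

**Proposition 6** *There is $P\in\mathcal P$ such that, for every $\mu\in[\eta,1-\eta]$, every $N$-reduction $P'$ of $P$ satisfies*
$$\max_{|w|=1}|\Phi_\mu(P,w)-\Phi_\mu(P',w)|\ge cN^{-\alpha}.$$

**Proof.** In Remark 1 take the uniform law on the sphere. Then $\mathcal K$ is a ball whose radius depends only on $d$, and $\mathcal K'$ is a sum of at most $N$ centered segments. Apply (F4). □

This example says nothing about (1), because its quotient $V_n$ vanishes. To show that the factor $n$ is necessary, we construct many laws whose quotients are far apart. The Fourier estimate below is in the spirit of the classical discrepancy bounds for half-spaces (see Matoušek, 1999). Counting sign vectors is a standard source of lower bounds in approximation theory (see Siegel, 2023).

Let $K\ge2$ be an integer and $T=K^m$. Let $u_1,\dots,u_T$ be the points of $K^{-1}\mathbb Z^m\cap[0,1)^m$, and put $\varphi(s)=\min\{1,s^+\}$. A *ramp* is an affine function
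$$\ell(u)=dK(\theta\cdot u-b),\qquad|\theta|=1,\quad|b|\le d+1 .$$

**Lemma 7** *There is a set $\mathcal L$ of at most $16T$ ramps with the following property. For every $\tau\in\{-1,1\}^T$ there are $\lambda_\ell\ge0$ and $\kappa\in\mathbb R$ such that*
$$\sum_{\ell\in\mathcal L}\lambda_\ell\,\varphi(\ell(u_j))=\kappa+\tau_j\quad(j=1,\dots,T),\qquad\sum_{\ell\in\mathcal L}\lambda_\ell\le C\sqrt{KT}.$$

**Proof.** Take $\nu\in\mathbb R^T$ with $\sum_j\nu_j=0$, and define
$$F(\theta,b)=\sum_j\nu_j\,\varphi(dK(\theta\cdot u_j-b)),\qquad\hat\nu(\zeta)=\sum_j\nu_j\exp(-\mathrm i\,\zeta\cdot u_j).$$
The function $F(\theta,\cdot)$ vanishes outside $[-d,d]$. Differentiating in $b$ shows that its Fourier transform at $s$ has modulus
$$|\hat\nu(s\theta)|\,\frac{|\operatorname{sinc}(s/(2dK))|}{|s|},\qquad\operatorname{sinc}x=\frac{\sin x}x .$$
By Plancherel's theorem and polar coordinates,
$$\iint F^2\,db\,d\theta=c\int_{\mathbb R^m}|\hat\nu(\zeta)|^2\,\frac{\operatorname{sinc}^2(|\zeta|/(2dK))}{|\zeta|^{m+1}}\,d\zeta\ \ge\ \frac cK|\nu|^2.\tag{8}$$
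For the inequality, restrict the integral to $[-\pi K,\pi K]^m$. There the argument of sinc is at most $\pi/2$, and the integral of $|\hat\nu|^2$ is $(2\pi K)^m|\nu|^2$. If $m=1$, integration in $\theta$ means summation over $\pm1$.

Put $a_\ell=(1,\varphi(\ell(u_1)),\dots,\varphi(\ell(u_T)))$. Let $S$ be the mean of $a_\ell a_\ell^\top$ for $\theta$ uniform on the sphere and $b$ uniform on $[-d,d]$. By (F1) and (F5), there are at most $4(T+1)\le8T$ ramps with $|b|\le d$, and weights $s_\ell\ge0$, such that $S\preceq\sum s_\ell a_\ell a_\ell^\top\preceq9S$.

The first diagonal entry gives $\sum s_\ell\le9$. Testing with $(0,\nu)$ and using (8), these ramps satisfy
$$\max_\ell\Big|\sum_j\nu_j\varphi(\ell(u_j))\Big|\ge\frac{c|\nu|}{\sqrt K}\ge\frac{c\,|\nu\cdot\tau|}{\sqrt{KT}}$$
for every $\nu$ with zero sum. By the separation theorem, $\tau$ is, modulo constant vectors, a linear combination of the vectors $(\varphi(\ell(u_j)))_j$ whose coefficients have absolute sum at most $C\sqrt{KT}$. To make the coefficients non-negative, add the ramps $1-\ell$ and use $-\varphi(\ell)=\varphi(1-\ell)-1$. □

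**Theorem 8** *Let $d\ge2$, $\mu\in(0,1)$, $N\ge d+2$ and $2/(1-\mu)\le n\le N^{2/(d-1)}$. The following hold with $c=c(d,\mu)$.*

*a) There is $P\in\mathcal P$ such that every $N$-reduction $P'$ of $P$ satisfies*
$$\max_{|w|=1}|V_n(P,w)-V_n(P',w)|\ge c\,nN^{-\alpha}.$$

*b) There is $P\in\mathcal P$ such that every law $P'$ on $\mathbb R^d$ supported on at most $N$ points, reduction or not, satisfies*
$$\max_{|w|=1}|V_n(P,w)-V_n(P',w)|\ge c\,n(N\log N)^{-\alpha}.$$

**Proof.** Take $K=\lceil AN^{1/m}\rceil$ in *a)* and $K=\lceil A(N\log N)^{1/m}\rceil$ in *b)*, where $A$ is a large constant. In particular $K^2\ge800n$ and $K\ge1/\eta$.

Identify the affine function $u\mapsto a\cdot u+a_0$ with the point $(a,a_0)\in\mathbb R^d$. In state $\ell$, the portfolio $w_j=(u_j,1)$ then loses $\ell(u_j)$. Write $L_j=w_j\cdot X$. Ramps have norm between $K$ and $CK$, and the constant functions $0$ and $1$ have norm $0$ and $1$.

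Let $P'\in\mathcal P$ be any law carried by $\mathcal L\cup\{0,1\}$. We first show that $V_n(P',w_j)$ is usually given by an affine function of $P'$. The ramps have total probability at most $1/K\le\eta$, so $VaR_{1-s}(-L_j)\in[0,1]$ for $\mu<s<\mu+1/n$. By Fubini's theorem,
$$V_n(P',w_j)=\int_0^1\varphi\big(n(P'(L_j>t)-\mu)\big)\,dt.\tag{9}$$
Without the truncation $\varphi$, this integral equals
$$H_j(P'):=n\left(\mathbb E_{P'}\varphi(L_j)-\mu\right).$$

A ramp takes a value in $(0,1)$ at no more than $T/K$ grid points, because in some coordinate direction it changes by at least $d/\sqrt m\ge1$ per step. The average of $P'(0<L_j<1)$ over $j$ is thus at most $K^{-2}$. Call $j$ *regular* for $P'$ if $P'(0<L_j<1)\le1/(8n)$. By Markov's inequality, all but $T/100$ indices are regular.

For a regular $j$, the argument of $\varphi$ in (9) varies by at most $1/8$ on $(0,1)$. If $V_n(P',w_j)$ or $H_j(P')$ lies in $[1/4,3/4]$, that argument stays in $[1/8,7/8]$ and no truncation occurs. In that case
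$$V_n(P',w_j)=H_j(P').\tag{10}$$

Now put $\delta=c_0K^{-(m+3)/2}$, with $c_0\le1$ small. For $\tau\in\{-1,1\}^T$ take $\lambda_\ell$ and $\kappa$ from Lemma 7. Let $P_\tau$ give probability $\delta\lambda_\ell$ to the ramp $\ell$, probability $\mu+1/(2n)-\delta\kappa$ to the constant $1$, and the rest to the constant $0$. Both $\delta\sum\lambda_\ell$ and $\delta|\kappa|$ are at most $Cc_0/K$. For small $c_0$, therefore, $P_\tau$ is a probability and
$$\mathbb E|X|\le\mu+(1-\mu)/4+Cc_0\le1 .$$
Moreover $H_j(P_\tau)=\frac12+n\delta\tau_j$ and $n\delta\le nK^{-2}\le1/8$. By (10),
$$V_n(P_\tau,w_j)=\tfrac12+n\delta\tau_j\quad\text{for every }j\text{ regular for }P_\tau.\tag{11}$$

Suppose that for every $\tau$ there is an admissible $P'$ with
$$|V_n(P_\tau,w_j)-V_n(P',w_j)|<n\delta\qquad(j=1,\dots,T).\tag{12}$$
We will reach a contradiction. Since $|w_j|\le\sqrt d$, this proves that some $P_\tau$ forces an error of at least $n\delta/\sqrt d$, which is the stated bound in each case. We use the fact that a Hamming ball of radius $T/50$ has at most $2^{T/4}$ elements.

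*a)* By (10), (11) and (12), the sign vector of $(H_j(P')-\frac12)_j$ agrees with $\tau$ at every index that is regular for both laws. It is therefore within distance $T/50$ of $\tau$.

The support of $P'$ lies in one of at most $(18eT/N)^N$ subsets of $\mathcal L\cup\{0,1\}$ with at most $N$ elements. For a given subset, the vector $(H_j(P')-\frac12)_j$ ranges in a subspace of dimension at most $N$. By (F6), the total number of sign vectors is at most
$$(18eT/N)^N(eT/N)^N\le2^{T/4}$$
if $A$ is large. The Hamming balls around them cannot cover all the $2^T$ vectors $\tau$.

*b)* By (11) and (12), the sign vector of $(V_n(P',w_j)-\frac12)_j$ is within distance $T/100$ of $\tau$. We count these vectors as the $(d+1)N$ parameters of $P'$ vary.

The signs of at most $TN^2$ linear forms determine the order of the $N$ losses of every $w_j$. Given these orders, the signs of $2TN$ affine functions locate $\mu$ and $\mu+1/n$ among the cumulative probabilities. Given both, each $V_n(P',w_j)$ is a polynomial of degree at most two in the parameters.

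Three applications of (F6) give at most $(CTN)^{CN}$ sign vectors. Since $T\ge A^mN\log N$, this is at most $2^{T/4}$ for large $A$, and we conclude as in *a)*. □

We can now answer the question in the title. Let $N(\varepsilon,n)$ be the least $N\ge d+2$ such that every $P\in\mathcal P$ has an $N$-reduction reproducing $V_n(P,\cdot)$ within $\varepsilon$ on the unit ball.

**Corollary 9** *Fix $d\ge2$ and $\mu\in(0,1)$. For $n\ge2/(1-\mu)$ and $0<\varepsilon\le c\,n^{-(d-2)/4}$,*
$$c\left(\frac n\varepsilon\right)^{\frac{2(d-1)}{d+2}}\le N(\varepsilon,n)\le C\left(\frac n\varepsilon\right)^{\frac{2(d-1)}{d+2}}.$$
*The upper bound holds for every $\varepsilon\in(0,1]$.*

**Proof.** The exponent is $1/\alpha$, so the upper bound is Theorem 5*b*. For the lower bound take $N=\lfloor c'(n/\varepsilon)^{1/\alpha}\rfloor$, with $c'$ so small that the bound in Theorem 8*a* exceeds $\varepsilon$. The restriction on $\varepsilon$ says that $n/\varepsilon\ge n^{(d+2)/4}/c$. For small $c$ this ensures $N\ge\max\{d+2,\ n^{(d-1)/2}\}$, so Theorem 8*a* applies. □

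## 6 Examples

The reduced model does not depend on the feasible set, so one reduction serves many problems.

### 6.1 Optimal investment

Let $-X$ be the vector of integrable returns of $d$ assets, and let $W$ be any compact set of long-only portfolios whose weights add up to one. It may include non-convex constraints, such as cardinality bounds. It may also include a required expected return, which has the same meaning in both models because means are preserved.

By Theorem 5*b*, a minimizer of (1) over $W$ in the reduced model is within $2Cn\,\mathbb E|X|\,N^{-\alpha}$ of the optimal value in the original one. The reduced objective is a difference of two polyhedral convex functions, which is the structure used by Wozabal (2012). Theorem 8 shows that the accuracy of optimal values cannot be improved for all $W$ at once in its range of $n$, since $W$ may be a single portfolio. For this last statement we allow arbitrary subsets $W$ of the unit ball.

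### 6.2 Optimal reinsurance

Let $X$ collect the claims of $d$ lines of business, and let $w\in[0,1]^d$ be the retained proportions. Under the expected value principle the premium depends only on $w$ and $\mathbb EX$, so a reduction leaves it unchanged. Theorem 5 applies under any dependence between the lines and even if the claims have infinite variance. For three lines with $\mathbb E|X|\le1$, $O(\varepsilon^{-4/5})$ scenarios reproduce the CVaR of every such treaty within $\varepsilon$. The earlier bounds require $O(\varepsilon^{-1})$.

## 7 Conclusion

For $d$ integrable risks and a fixed confidence level, the best $N$-reduction reproduces portfolio CVaR with worst-case error of exact order $N^{-1/2-3/(2(d-1))}$. The threshold in the Rockafellar–Uryasev formula does not add a dimension, however irregular VaR may be. For the CVaR quotient that approximates VaR the error bound is multiplied by $n$, and this factor is necessary for $n\le N^{2/(d-1)}$. In that range, allowing arbitrary new scenarios gains at most a logarithmic factor.

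Two matters remain open. We have not determined the exact order for larger $n$, where only the upper bound is proved. Our constants are also very large, so the results identify rates and do not give practical sample sizes.
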